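# Approximate Hypothesis Testing at Finite Sample Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the sample complexity of Approximate Hypothesis Testing (AHT) for every finite hypothesis class and every distance, up to universal constant factors in the sample size and in $\ln(1/\delta)$. The characterization applies when the error probability $\delta$ is polynomially small in the class size and the sample complexity is at least $\ln(1/\delta)$. It is given by an empirical multivariate Bhattacharyya distance, evaluated on a confusable subset that is chosen after the samples are drawn.**

**For Rejection Hypothesis Testing we remove the condition on the class size, which determines the exponent of the Doeblin coefficient of product distributions. If rejection must also tolerate a small perturbation of the hypotheses, the sample complexity at every confidence level is given, up to universal constants, by a single-letter majorizing-measure formula.**

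***Index terms*—hypothesis testing, sample complexity, Bhattacharyya distance, Doeblin coefficient, majorizing measures.**

## I. Introduction

In Approximate Hypothesis Testing, as formulated by Le Gouic, Graczyk, and Moser [1], IID samples are drawn from an unknown member of a finite class $\mathcal H$. Any distribution within distance $\varepsilon$ of that member is an acceptable answer. The obstructions identified in [1] are the *delta sets*: the minimal subsets of $\mathcal H$ that fit in no $\varepsilon$-ball. We denote their family by $\mathfrak D$. The bounds stated in [1] compare the sample complexity $n^{\rm AHT}_{\varepsilon,\delta}$ with
$$\frac{\ln(1/\delta)}{\min_{\mathcal D\in\mathfrak D}D_{\rm B}(\mathcal D)},\qquad D_{\rm B}(\mathcal D)=-\ln\sum_x\prod_{R\in\mathcal D}R(x)^{1/|\mathcal D|},$$
and differ by a factor that grows with the problem.

We ask which quantity governs the sample complexity uniformly over all problems. It is not $D_{\rm B}$, even with optimized weights in the geometric mean. Section VI shows that this quantity can err in both directions, and that the upper bound stated in [1] does not hold in general. We answer the question in two steps.

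**Step 1** We let the delta set and the weights depend on the samples. For $P\in\mathcal H$, put
$$G(P,\mathcal D,\boldsymbol x)=\sup_{\nu}\sum_{t=1}^n\min\Big\{1,\ \ln\frac{P(x_t)}{\prod_R R(x_t)^{\nu(R)}}\Big\},\tag{1}$$
where $\nu$ ranges over distributions on $\mathcal D\cup\{P\}$ and $0^0=1$. Define
$$G_n=\min_{P\in\mathcal H}\ \mathbb E_{\boldsymbol X\sim P^n}\min_{\mathcal D\in\mathfrak D}G(P,\mathcal D,\boldsymbol X),\qquad N(a)=\inf\{n:G_n\ge a\}.$$

**Theorem 1.** There are universal constants $c,C>0$ such that, for every AHT problem and every $\delta\in(0,1)$,
$$n^{\rm AHT}_{\varepsilon,\delta}\le 2N\big(C\ln(|\mathcal H|/\delta)\big),\tag{2.a}$$
$$\max\big\{n^{\rm AHT}_{\varepsilon,\delta},\lceil\ln(1/\delta)\rceil\big\}\ge\tfrac12N\big(c\ln(1/\delta)-\ln(8|\mathcal H|)\big).\tag{2.b}$$

Both arguments of $N$ are of order $\ln(1/\delta)$ once $\delta$ is below a fixed negative power of $|\mathcal H|$.

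**Step 2** We remove the dependence on the class size when $\mathcal H$ is a single delta set $\{P_1,\dots,P_k\}$. This is Rejection Hypothesis Testing (RHT): one must name a hypothesis that did not generate the samples. The least average error probability is $e^{-E_n}/k$, where
$$e^{-E_n}=\sum_{\boldsymbol x}\min_iP_i^n(\boldsymbol x)$$
is the Doeblin coefficient. Thus $E_n$ measures the gain over blind guessing.

Call a gain $a\ge0$ *stably achievable* if some randomized rule $\varphi$ satisfies
$$\sum_{i=1}^k\ \sup_{R:\ {\rm TV}(R,P_i)\le a/n}R^n[\varphi=i]\le e^{-a}.\tag{3}$$
The rule must tolerate unknown perturbations that affect $a$ samples on average. Let $S_n$ be the supremum of these gains. No $a\ge n$ satisfies (3), so $S_n\le\min\{E_n,n\}$.

The formula for $S_n$ uses only the pairwise, single-letter distances
$$\rho_j(i,v)=\frac12\sum_x\min\Big\{4^j\big(\sqrt{P_i(x)}-\sqrt{P_v(x)}\big)^2,\ P_i(x)+P_v(x)\Big\}.$$
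Here $\rho_0$ is the squared Hellinger distance $h^2$. With $\Delta=\max_{i,v}h^2(P_i,P_v)$, put
$$\Gamma_n=n\Delta+\min_\mu\max_i\sum_{j\ge0}2^{-j}\ln\frac1{\sum_v\mu(v)e^{-n\rho_j(i,v)}},\tag{4}$$
where $\mu$ ranges over distributions on $\{1,\dots,k\}$. Throughout, $\lesssim$ and $\asymp$ hide universal constants only.

**Theorem 2.** For every family and every $n\ge1$, we have $S_n\asymp\Gamma_n$. For every $a>0$, the number of samples needed to stably achieve $a$ is within universal constant factors of $\inf\{n:\Gamma_n\ge a\}$.

Without the stability requirement, a rule can also exploit a few individually revealing samples. The next theorem shows that this is the only additional effect.

**Theorem 3.** For every family $\mathcal D=\{P_1,\dots,P_k\}$ and every $n\ge1$,
$$\min\{E_n,n\}\ \asymp\ \mathbb E_{\boldsymbol X\sim P_1^n}G(P_1,\mathcal D,\boldsymbol X)\ \asymp\ \Gamma_n+\Lambda_n,$$
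where $\Lambda_n$, defined in (14), is the expected supremum of a nonnegative empirical process.

For a fixed problem and $n\to\infty$, error exponents are described by the multivariate Chernoff information; see [2] for rejection and [3] for general decision problems. Constant-factor sample complexities are known for two hypotheses [4], and robust binary testing is studied in [5]. Properties of Doeblin coefficients are developed in [6]. Our bounds are uniform in the number of hypotheses, the alphabet, and the sample size.

The functional (4) is modeled on the majorizing measures of Fernique and Talagrand [7]. The split into $\Gamma_n$ and $\Lambda_n$ parallels the decomposition theorems of Bednorz and Latała [8] and of Bednorz and Martynek [9]. Positive processes such as $\Lambda_n$ are the subject of [10]. Those results concern expected suprema, whereas rejection requires the lower tail of a one-sided supremum with unbounded summands. Lemma 3 follows the Cauchy-channel approach of Liu and Zadik [11] to the theorem of [8]. We prove it in the form we need and do not claim its idea.

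## II. Problem Statement

The alphabet $\mathcal X$ is finite, and its size enters no bound. A *cluster* is the intersection of $\mathcal H$ with an $\varepsilon$-ball. As observed in [1], AHT is equivalent to naming a cluster that contains the true hypothesis. We assume that $\mathcal H$ is not itself a cluster. Let $\delta_n$ be the minimax error probability with $n$ samples, so that $n^{\rm AHT}_{\varepsilon,\delta}=\inf\{n:\delta_n\le\delta\}$.

The letters $c,C$ denote positive universal constants that may change from line to line. Besides the minimax theorem, we use three standard facts.

**(A)** *Gibbs' principle.* $\ln\mathbb E_Qe^F=\max_{Q'}\{\mathbb E_{Q'}F-D(Q'\|Q)\}$.

**(B)** *Maurey's inequality* [12]. Let $F$ be convex, let $\xi$ be uniform on $\{\pm1\}^n$, and put $\tilde F(y)=\inf_z\{F(y-z)+|z|^2/16\}$. Then $\mathbb Ee^{\tilde F(\xi)}\,\mathbb Ee^{-F(\xi)}\le1$. With Jensen's inequality this gives, for vectors $z_i$ and numbers $m_i$,
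$$-\ln\mathbb E e^{-\max_i(\langle z_i,\xi\rangle+m_i)}\ge\mathbb E\max_i\big(\langle z_i,\xi\rangle+m_i-4|z_i|^2\big).$$

**(C)** *Self-bounding functions* [13, Thm. 6.12]. Suppose that $F\ge0$ and that deleting the $t$-th letter of a word decreases $F$ by $d_t\in[0,1]$, where $\sum_td_t\le F$. For independent letters and $\lambda\ge0$,
$$\mathbb Ee^{-\lambda F}\le\exp\big(-(1-e^{-\lambda})\mathbb EF\big).$$

We also need two elementary lemmas.

**Lemma 1.** Let $f=\ln(Q/R)$, with $f=0$ where both distributions vanish. Let $\phi$ be $f$ clipped to $[-2,2]$, and let $h^2=h^2(Q,R)$. Then
$$(Q+R)\{|f|>2\}+\mathbb E_Q\phi^2+|\mathbb E_Q\phi|+\|R-Qe^{-\phi}\|_1\lesssim h^2.\tag{5}$$
For $m$ samples from $Q$ and any $z>0$, each of the following inequalities fails with probability at most $e^{-z}$:
$$\sum_t\phi(X_t)\le Cmh^2+z,\qquad\sum_t\min\{f(X_t),2\}\ge\frac{mh^2}2-2z.\tag{6}$$

*Proof.* Where $|f|>2$ we have $Q+R\lesssim(\sqrt Q-\sqrt R)^2$. Elsewhere $Qf^2\asymp(\sqrt Q-\sqrt R)^2$ and $R=Qe^{-\phi}$. Together with $|e^{-\phi}-1+\phi|\le2\phi^2$, this gives (5). It follows that $\mathbb E_Qe^{\phi}\le1+Ch^2$. Since $Q/e-\sqrt{QR}\le(\sqrt Q-\sqrt R)^2/e$,
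$$\mathbb E_Qe^{-\min\{f,2\}/2}=1-h^2+\sum_x\big(Q/e-\sqrt{QR}\big)^+\le1-h^2/4.$$
Markov's inequality gives (6). ∎

**Lemma 2** *(Trimming)*. Let $G=G(P,\mathcal D,\boldsymbol x)$ and $f_R=\ln(P/R)$. There is a set $T$ of at most $2G$ positions such that, for every $R\in\mathcal D$ and $\theta\ge1$,
$$\sum_t\min\{f_R(x_t),\theta\}+\frac12\sum_{t\notin T}\big(f_R(x_t)-\theta\big)^+\le\theta G.$$

*Proof.* Suppose first that all $f_R(x_t)$ are finite. We have $\min\{1,z\}=\min_{0\le y\le1}(1-y+yz)$. The minimax theorem therefore provides $y_t\in[0,1]$ with
$$\sum_t(1-y_t)+\max_{R\in\mathcal D\cup\{P\}}\sum_ty_tf_R(x_t)=G.$$
The maximum is nonnegative because $f_P=0$. Hence $\sum_t(1-y_t)\le G$, and $T=\{t:y_t<1/2\}$ has at most $2G$ elements. Now sum the inequality
$$\min\{f,\theta\}+y(f-\theta)^+\le yf+\theta(1-y)$$
over $t$. In general, apply this argument to $\min\{f_R,K\}$ and let $K\to\infty$ along a sequence on which $T$ is constant. ∎

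## III. Clustered Hypothesis Testing

The proof of Theorem 1 relates two notions. One is the probability that a sample is confusing. The other is the number of letters that must be deleted from a typical sample to make it confusing.

*Proof of Theorem 1.* For a word $\boldsymbol x$ of length $m$, put
$$\vartheta(\boldsymbol x)=\min_{\text{clusters }\mathcal C}\ \max_{R\notin\mathcal C}R^m(\boldsymbol x)=\max_{\mathcal D\in\mathfrak D}\min_{R\in\mathcal D}R^m(\boldsymbol x).$$
The two expressions agree because a set lies in no cluster exactly when it contains a delta set. Summing the error probabilities of any rule over $\mathcal H$ gives
$$|\mathcal H|\,\delta_m\ge\sum_{\boldsymbol x}\vartheta(\boldsymbol x).\tag{7}$$
The rule that selects a minimizing cluster errs under $P$ only if $P^m(\boldsymbol x)\le\vartheta(\boldsymbol x)$.

Fix $n$. Given $P$, write $f_R=\ln(P/R)$, $u_R=(f_R-2)^+$, and $h_R^2=h^2(P,R)$. Let $\phi_R$ be the clipped version of $f_R$. For words of any length, define
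$$A(\boldsymbol x)=\min_{\mathcal D\in\mathfrak D}\max_{R\in\mathcal D}\Big\{nh_R^2+\sum_tu_R(x_t)\Big\}.$$
Deleting letters cannot increase $A$.

*Achievability.* Suppose $\delta_{2n}>0$, and let $a=\ln(8|\mathcal H|/\delta_{2n})$. For some $P$, the above rule errs on $2n$ samples with probability at least $e^{-a}$. On that event, some delta set has $\sum_tf_R(X_t)\le0$ for all its members. Apply the second bound in (6) with $z=3a$ to all $R$. This gives
$$P^{2n}[A\le6a]\ge e^{-a}-|\mathcal H|e^{-3a}\ge e^{-2a}.$$
Let $\boldsymbol X'$ have the law $P^{2n}$ conditioned on $A\le6a$. Let $Q_t$ be the law of $X'_t$ given its past. By the chain rule, $\sum_t\mathbb ED(Q_t\|P)\le2a$.

We use a sequential coupling in the manner of Marton [14]. Let $*$ be an erasure symbol. Given the joint past, maximally couple $X'_t$ with a letter $\tilde X_t$ of law $\frac34P+\frac14\delta_*$. The $\tilde X_t$ are IID. The conditional probability that $\tilde X_t\notin\{X'_t,*\}$ is
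$$\sum_x\big(\tfrac34P-Q_t\big)^+\lesssim h^2(P,Q_t)\le D(Q_t\|P).$$
Take the first $n$ unerased letters, adding fresh samples if there are too few. The expected number added is at most $ne^{-n/4}\le C$. We obtain $\boldsymbol X\sim P^n$ and a set $T$ of positions with $\mathbb E|T|\lesssim a$ and $A(\boldsymbol X_{T^c})\le6a$.

Use $f_R\le\phi_R+u_R$ off $T$, and $1\le\phi_R+3$ on $T$. Then
$$\min_{\mathcal D}G(P,\mathcal D,\boldsymbol X)\le6a+3|T|+\max_{R:\ nh_R^2\le6a}\sum_t\phi_R(X_t).$$
The last maximum has mean at most $\ln|\mathcal H|+Ca$, since $\mathbb E_Pe^{\phi_R}\le1+Ch_R^2$. Hence $G_n\lesssim\ln(|\mathcal H|/\delta_{2n})$, which proves (2.a).

*Converse.* Let $n=2m$ and $a=G_n+\ln(8|\mathcal H|)$, and let $P$ attain $G_n$. Suppose that $n\ge16a$. With probability at least $3/8$, some delta set $\mathcal D$ has $G(P,\mathcal D,\boldsymbol X)\le2a$, and the second bound in (6) holds with $z=a$ for all $R$.

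On this event, giving weight $1/2$ to each of $P$ and $R$ in (1) shows that $nh_R^2\le12a$ for all $R\in\mathcal D$. Lemma 2 with $\theta=2$ gives a set $T$ with $|T|\le4a$ and $\sum_{t\notin T}u_R(X_t)\le12a$ for all $R\in\mathcal D$. Thus $A(\boldsymbol X_{T^c})\le24a$.

Since $|T|\le n/4$, a uniformly random set of $m$ positions avoids $T$ with probability at least $4^{-|T|}$. Therefore
$$P^m[A\le24a]\ge\tfrac38\,4^{-4a}\ge e^{-7a}.$$
Apply the first bound in (6) with $z=9a$ to all $R$. With probability at least $e^{-8a}$, some delta set then has $\sum_{t\le m}f_R(X_t)\le Ca$ for all its members. On this event $\vartheta\ge e^{-Ca}P^m$, so (7) gives $\delta_m\ge e^{-Ca}$.

Including the case $n<16a$, we have shown
$$\min\{\ln(1/\delta_m),m\}\lesssim G_{2m}+\ln(8|\mathcal H|).$$
Taking $m$ to be the left-hand side of (2.b) completes the proof. ∎

## IV. Stable Rejection

The preceding union bounds cost $\ln|\mathcal H|$. To avoid this cost, we compare the hypotheses at all scales.

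Assume $\Delta>0$, since otherwise all quantities in Theorems 2 and 3 vanish. Fix any $Q$ with $h^2(Q,P_i)\le2\Delta$ for all $i$. Put $f_i=\ln(Q/P_i)$, let $\phi_i$ be its clipped version, and define
$$\sigma_s(i,v)=\mathbb E_Q\min\{s^2(\phi_i-\phi_v)^2,1\}.$$
By (5), the set where $f_i$ or $f_v$ is clipped has mass $O(\Delta)$ under each of $Q$, $P_i$, and $P_v$. Elsewhere these three distributions are comparable, and $(\sqrt{P_i}-\sqrt{P_v})^2\asymp Q(\phi_i-\phi_v)^2$. Consequently,
$$\sigma_{2^j}+\Delta\asymp\rho_j+\Delta.\tag{8}$$

### A. Achievability

Fix a distribution $\nu$ on $\{1,\dots,k\}$. For a word $\boldsymbol x$, let
$$b(\boldsymbol x)=\max\ \mathbb E\sum_t\xi_t\phi_U(x_t),$$
where the maximum is over couplings of $U\sim\nu$ with a uniform sign vector $\xi$.

Appending a letter cannot decrease $b$, because the new sign can be chosen independently. Restricting an optimal coupling shows that deleting letter $t$ decreases $b$ by at most $\mathbb E\xi_t\phi_U(x_t)\le2$. Hence $b/2$ is self-bounding. The same restriction shows that keeping each letter independently with probability $\beta$ retains, on average, at least a fraction $\beta$ of $b$.

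**Lemma 3.** Let $F_j=-\sum_i\nu(i)\ln\sum_v\nu(v)e^{-n\sigma_{2^j}(i,v)}$. For $\boldsymbol X\sim Q^n$,
$$\sum_{j\ge0}2^{-j}F_j\lesssim\mathbb Eb(\boldsymbol X)+n\Delta.$$

*Proof.* Let $U\sim\nu$, $\boldsymbol X$, and standard Cauchy variables $Z_t$ be independent. Put $Y_t^s=s\phi_U(X_t)+Z_t$ and $\xi_t=\operatorname{sgn}Z_t$. Let $e(s)=\mathbb E\sigma_s(U,U')$, where $U'$ is a fresh draw from the posterior of $U$ given $n-1$ of the pairs $(X_t,Y_t^s)$. We first show
$$n\int_0^\infty e(s)\,\frac{ds}{s^2}\lesssim\mathbb Eb(\boldsymbol X).\tag{9}$$

Linear programming duality provides numbers $m_i=m_i(\boldsymbol X)$ with
$$b(\boldsymbol X)=\mathbb E_\xi\max_i\Big\{m_i+\sum_t\xi_t\phi_i(X_t)\Big\}-\sum_i\nu(i)m_i.$$
Consider
$$\Phi(s)=\max_i\Big\{m_i+\frac1s\sum_t\big(|Z_t|-|Y_t^s-s\phi_i(X_t)|\big)\Big\}-m_U.$$
Taking $i=U$ shows that $\Phi\ge0$. For small $s$, the normalized sum equals $\sum_t\xi_t(\phi_i-\phi_U)(X_t)$. Hence $\mathbb E\Phi(0+)=\mathbb Eb(\boldsymbol X)$.

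The first maximizing index $\hat\imath$ depends only on $(\boldsymbol X,\boldsymbol Y^s)$, and so does $\hat\xi_t=\operatorname{sgn}(Y^s_t-s\phi_{\hat\imath}(X_t))$. The function $\Phi$ is absolutely continuous, and for almost every $s$,
$$-\Phi'(s)=\frac2{s^2}\sum_t|Z_t|\,\mathbf 1\{\hat\xi_t\ne\xi_t\}.\tag{10}$$

Condition on $\boldsymbol X$ and on all $Y_l^s$ with $l\ne t$. Then $\hat\xi_t$ is a function of $Y_t^s$. Let $\ell(y)$ be the mean of the $t$-th summand in (10) when $s\phi_U(X_t)=y$. If $Y_t^s$ lies in the middle third of $[y,y+d]$, the sign $\hat\xi_t$ is wrong for one of the two endpoints. Therefore
$$\ell(y)+\ell(y+d)\ge\frac d3\cdot\frac{d/3}{\pi(1+4d^2/9)}\ge\frac{\min\{d^2,1\}}{13\pi}.$$
Averaging over two independent posterior draws shows that each summand in (10) has mean at least $c\,e(s)$. Integrating (10) proves (9).

For each $j\ge0$, choose $s_j\in[2^j,2^{j+1}]$ at which $e$ is at most its $ds/s^2$-average on that interval. Put $\beta_j=ne(s_j)$ and $\beta_{-1}=n\max_i\mathbb E_Q\phi_i^2$. By (5) and (9),
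$$\sum_{j\ge-1}2^{-j}\beta_j\lesssim\mathbb Eb(\boldsymbol X)+n\Delta.$$
Let $O_j$ consist of $n-1$ observed pairs at scale $s_j$, with the $O_j$ conditionally independent given $U$. Let $U_j$ be a fresh posterior draw given $O_0,\dots,O_j$, and let $U_{-1}$ be an independent copy of $U$. Then
$$n\,\mathbb E\sigma_{2^l}(U,U_j)\le4\beta_l\qquad(-1\le l\le j).$$
This is immediate for $l=-1$. For $l\ge0$, let $V$ be a fresh posterior draw given $O_l$. The pairs $(U,V)$ and $(U_j,V)$ have the same law, and $\sqrt{\sigma_s}$ satisfies the triangle inequality, which gives the claim.

By Jensen's inequality, the relative entropy between two standard Cauchy laws shifted by $d$ is at most $\ln(1+d^2/2)$. For $|d|\le4$, telescoping gives
$$\ln(1+2\cdot4^jd^2)\le4\sum_{l=0}^j\min\{4^ld^2,1\}.$$
Convexity of relative entropy and $\sigma_{2s}\le4\sigma_s$ now yield
$$I(U;O_j\mid O_0,\dots,O_{j-1})\le4n\sum_{l=0}^j\mathbb E\sigma_{2^l}(U,U_{j-1})\le64\sum_{l=-1}^{j-1}\beta_l.$$
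Since $U_j\sim\nu$, fact (A) and the chain rule give
$$F_j\le I(U;U_j)+n\,\mathbb E\sigma_{2^j}(U,U_j)\le64\sum_{l=-1}^j(j-l+1)\beta_l.$$
Multiply by $2^{-j}$ and sum over $j$. ∎

**Lemma 4.** If $a$ is not stably achievable, then $\Gamma_n\lesssim a$.

*Proof.* By the minimax theorem, there are finite mixtures $W_i=\mathbb E_iR^n$ of distributions with ${\rm TV}(R,P_i)\le a/n$ such that
$$\sum_{\boldsymbol x}\min_iW_i(\boldsymbol x)\ge e^{-a}.\tag{11}$$

We first bound $\Delta$. For a pair $i,v$, let $d=(P_v-P_i)/(P_v+P_i)$, with $0/0=0$. Using $e^z\le1+z+z^2$ for $|z|\le1$,
$$\mathbb E_{P_i}e^{d/2}+\mathbb E_{P_v}e^{-d/2}\le2-\tfrac14\sum_x(P_i+P_v)d^2\le2-\tfrac12h^2(P_i,P_v).$$
The perturbations increase each expectation by at most $2a/n$. The Cauchy–Schwarz inequality thus gives
$$\sum_{\boldsymbol x}\sqrt{W_iW_v}\le\exp\big(2a-nh^2(P_i,P_v)/4\big).$$
By (11), $n\Delta\le12a$.

Now choose $Q=(1-\Delta)P_1+\Delta\,{\rm Unif}(\mathcal X)$, which is admissible and has full support. Fix $\nu$. Discard sample $t$ whenever an independent uniform sign $\xi_t$ equals $-1$. This can only increase the left-hand side of (11), so
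$$e^{-a}\le\mathbb E_{\boldsymbol X\sim Q^n}\mathbb E_\xi\min_i\Big\{e^{-\sum_t\frac{1+\xi_t}2\phi_i(X_t)}\ \mathbb E_i\prod_{t=1}^n\max\Big\{1,\frac{Re^{\phi_i}}Q(X_t)\Big\}\Big\}.$$
The last factor contains both the perturbation and the unbounded likelihood ratios, and it does not depend on $\xi$. It can therefore be absorbed in the numbers $m_i$ of (B). Put
$$w_{i,R}=\max\{1,Re^{\phi_i}/Q\}\,e^{\phi_i^2-\phi_i/2}.$$
Apply (B), evaluate the resulting maximum on an optimal coupling for $b$, and use the arithmetic–geometric mean inequality. This gives
$$e^{-a}\le\sum_i\nu(i)\,\mathbb E_i\,\mathbb E_{\boldsymbol X\sim Q^n}\Big[e^{-b(\boldsymbol X)/2}\prod_tw_{i,R}(X_t)\Big].$$

Each $w=w_{i,R}$ satisfies $w\ge e^{-1/16}$ and $\mathbb E_Qw\le C$. By (5), it also satisfies $\mathbb E_Qw\le1+Ca/n$. The distribution $Q'\propto wQ$ thus obeys $Q'\ge cQ$. A sample from $Q'$ consequently contains a $c$-thinning of a sample from $Q$, so $\mathbb E_{Q'^n}b\ge c\,\mathbb E_{Q^n}b$. By (C), the innermost expectation is
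$$(\mathbb E_Qw)^n\,\mathbb E_{Q'^n}e^{-b/2}\le\exp\big(Ca-c\,\mathbb E_{Q^n}b\big).$$
It follows that $\mathbb E_{Q^n}b\lesssim a$.

Lemma 3 now gives $\sum_j2^{-j}F_j\lesssim a$. By (8) and Jensen's inequality, the same holds with $\rho_j$ in place of $\sigma_{2^j}$. The sum in (4) is convex and continuous in $\mu$. We may therefore replace $\max_i$ by a maximum over averages $\nu$, exchange it with the minimum, and choose $\mu=\nu$. This proves $\Gamma_n\lesssim a$. ∎

### B. Converse

**Lemma 5** *(Chaining)*. For every admissible $Q$, there are functions $g_i:\mathcal X\to[-5,5]$ such that
$$\|P_i-Qe^{-g_i}\|_1\lesssim\Gamma_n/n,\tag{12}$$
and, for either sign and every $m\le n$,
$$\ln\mathbb E_{Q^m}\exp\Big(2\max_i\ \pm\sum_tg_i(X_t)\Big)\lesssim\Gamma_n.\tag{13}$$

*Proof.* Let $\mu$ be optimal in (4), and denote the logarithm there by $L_j(i)$. Given $i$, draw independent indices $V_j$ with laws $\kappa_j(v)\propto\mu(v)e^{-n\rho_j(i,v)}$. Then
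$$D(\kappa_j\|\mu)+n\,\mathbb E\rho_j(i,V_j)=L_j(i).$$
Put $\phi_{V_{-1}}=0$ and $d_j=\phi_{V_j}-\phi_{V_{j-1}}$. At each $x$, stop the chain at its first large increment:
$$\psi_j=d_j\,\mathbf 1\{|d_l|\le3\cdot2^{-l}\text{ for all }l\le j\},\qquad g_i=\sum_{j\ge0}\mathbb E\psi_j.$$
Since $|d_0|\le2$, we have $|g_i|\le5$.

For $j\ge-1$, let $r_j=\mathbb E\,\mathbb E_Q\min\{4^j(\phi_{V_j}-\phi_i)^2,1\}$. By (5), (8), and the triangle inequality,
$$n\sum_j2^{-j}r_j\lesssim\Gamma_n,\qquad4^j\,\mathbb E\,\mathbb E_Q\psi_j^2\lesssim r_j+r_{j-1}.$$
At a given $x$, let $J$ be the first $j\ge0$ with $|\phi_{V_j}-\phi_i|>2^{-j}$, or $\infty$ if there is none. The chain does not stop before $J$, so $|\phi_i-\sum_j\psi_j|\le8\cdot2^{-J}$. Hence
$$\mathbb E_Q|\phi_i-g_i|\le8\sum_j2^{-j}r_j\lesssim\Gamma_n/n.$$
With (5), this proves (12) and $n|\mathbb E_Qg_i|\lesssim\Gamma_n$.

Let $\lambda_j=2^{j+2}$, so that $|\lambda_j\psi_j|\le12$. The function $\psi_j$ depends on $i$ only through $V_0,\dots,V_j$. Averaging over IID indices of law $\mu$ instead, define
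$$\Xi_j(\boldsymbol x)=\mathbb E_{\mu^{j+1}}\exp\Big(\pm\lambda_j\sum_t\big(\psi_j(x_t)-\mathbb E_Q\psi_j\big)-Cm\lambda_j^2\,\mathbb E_Q\psi_j^2\Big).$$
For large enough $C$, we have $\mathbb E_{Q^m}\Xi_j\le1$. By (A), for every $i$,
$$\pm\sum_t\big(g_i(x_t)-\mathbb E_Qg_i\big)\le\sum_j\frac1{\lambda_j}\Big(\ln\Xi_j(\boldsymbol x)+\sum_{l\le j}L_l(i)+Cn(r_j+r_{j-1})\Big).$$
Thus $2\max_i\pm\sum_tg_i(x_t)\le C\Gamma_n+\sum_j2^{-j-1}\ln\Xi_j$. The weights $2^{-j-1}$ sum to one, so the arithmetic–geometric mean inequality gives (13). ∎

*Proof of Theorem 2.* Lemma 4 gives $\Gamma_n\lesssim S_n$. For the other direction, let $P_i'=Qe^{-g_i}/z_i$, where $z_i$ normalizes. By (12), both $|z_i-1|$ and ${\rm TV}(P_i,P'_i)$ are $O(\Gamma_n/n)$. By Jensen's inequality and (13),
$$-\ln\sum_{\boldsymbol x}\min_i(P'_i)^n(\boldsymbol x)\le\mathbb E_{Q^n}\max_i\Big\{\sum_tg_i(X_t)+n\ln z_i\Big\}\lesssim\Gamma_n.$$
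Hence no $a>C\Gamma_n$ is stably achievable.

Finally, $4\rho_j\ge\rho_{j+1}$, and the term $j=0$ in (4) is at most $n\Delta$. Shifting the summation index gives $\Gamma_{4n}\ge2\Gamma_n$. A constant factor in the gain can thus be absorbed in the sample size, which proves the second assertion. ∎

## V. Rejection Hypothesis Testing

Take $Q=P_1$, and let $g_i$ be the functions constructed in Lemma 5. The residual $u_i=(f_i-g_i)^+$ records where $P_i$ falls below its approximation $Qe^{-g_i}$. With $0\cdot\infty=0$, define
$$\Lambda_n=\mathbb E_{Q^n}\sup_\nu\sum_t\min\Big\{1,\sum_i\nu(i)u_i(X_t)\Big\}.\tag{14}$$

*Proof of Theorem 3.* Let $I$ be a uniformly random subset of $\{1,\dots,n\}$, independent of $\boldsymbol X\sim Q^n$. Write $\sum_I$ for a sum over the letters $X_t$ with $t\in I$. For a family of functions $q=(q_i)$, put
$$J(q)=-\ln\mathbb E\exp\Big(-\max_i\sum_Iq_i\Big).$$
The sequence $E_m$ is nondecreasing and subadditive, so $mE_n/(2n)\le E_m\le E_n$ for $1\le m\le n$. Since $e^{-J(f)}=\mathbb Ee^{-E_{|I|}}$,
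$$\max\{e^{-E_n},2^{-n}\}\le e^{-J(f)}\le\Big(\frac{1+e^{-E_n/(2n)}}2\Big)^n,$$
and therefore
$$J(f)\asymp\min\{E_n,n\}.\tag{15}$$

Let $\bar G=\mathbb EG(P_1,\mathcal D,\boldsymbol X)$, and put
$$f_i'=\min\{f_i,5\}+\tfrac12(f_i-5)^+,\qquad K=J(f')+n\Delta.$$
By (5), $\|P_i-Qe^{-f'_i}\|_1\lesssim\Delta$. We show that all three expressions in the theorem are comparable to $K$.

*1) $K\lesssim\bar G$.* Some $i$ has $h^2(P_1,P_i)\ge\Delta/4$. Equal weights on $P_1$ and $P_i$, together with $\min\{1,z\}\ge1-e^{-z}$, give $\bar G\ge n\Delta/4$.

Take $T=T(\boldsymbol X)$ from Lemma 2. Change the law of $I$ so that it is uniform among the subsets of $T^c$. The relative entropy of this change is $\mathbb E|T|\ln2\le2\bar G$. Let $U$ be the first maximizer of $\sum_If'_i$. Under the new law, Lemma 2 with $\theta=5$ gives
$$\max_i\sum_If'_i\le5G(P_1,\mathcal D,\boldsymbol X)-\sum_{I^c}\min\{f_U,5\}.$$
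Under the original law and given $I$, the letters outside $I$ are independent of $U$. Hence (5) gives $\mathbb E\exp(-\sum_{I^c}\min\{f_U,5\})\le e^{Cn\Delta}$. Two applications of (A) yield $J(f')\le9\bar G+Cn\Delta$.

*2) $\bar G\lesssim\Gamma_n+\Lambda_n$.* Denote $\nu$-averages by a subscript. Since $|g_\nu|\le5$,
$$\min\{1,f_\nu\}\le g_\nu+6\min\{1,u_\nu\}.$$
Now use (13).

*3) $\Gamma_n\lesssim K$.* Since $\Gamma_n\le3n$, we may assume that $\Delta$ is below a small universal constant. The distributions $P'_i\propto Qe^{-f'_i}$ are then within $C\Delta$ of $P_i$ in total variation. By (15), their Doeblin exponent satisfies $\min\{E'_n,n\}\lesssim K$. No gain above $\max\{E_n',Cn\Delta\}$ is stably achievable. Thus $S_n\lesssim K$, and Theorem 2 applies.

*4) $J(u)\lesssim K$.* Put $u'_i=(f'_i-g_i)^+$, and note that $u_i\le2u_i'$. Write
$$e^{-f'_i}=e^{-g_i-u'_i}+w_i,\qquad w_i=(e^{-f'_i}-e^{-g_i})^+.$$
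The functions $w_i$ and $u'_i$ have disjoint supports, and $\mathbb E_Qw_i\lesssim\Gamma_n/n$ by (12). Let $U$ now be the first maximizer of $\sum_Iu'_i$. Then
$$e^{-J(f')}\le\sum_i\mathbb E\Big[\mathbf 1\{U=i\}\prod_{t\in I}\big(e^{-g_i-u_i'}+w_i\big)(X_t)\Big].$$

Expand the product, and consider the term in which $w_i$ is chosen on a fixed set $B$ of positions. Where this term is nonzero, $B\subseteq I$ and $u'_i(X_t)=0$ for $t\in B$. Removing $B$ from $I$ leaves the score of $i$ unchanged and increases no other score, so it preserves the event $U=i$. The events $B\subseteq I$ and $B\cap I=\emptyset$ are equally likely. Integrating out the letters in $B$ therefore bounds the term by
$$(\mathbb E_Qw_i)^{|B|}\ \mathbb E\Big[\mathbf 1\{U=i\}\,e^{-\sum_I(g_i+u'_i)}\Big].$$
Sum over $B$ and $i$, and then use the Cauchy–Schwarz inequality and (13):
$$e^{-J(f')}\le e^{C\Gamma_n}\,\mathbb E\exp\Big(\max_i\Big(-\sum_Ig_i\Big)-\max_i\sum_Iu'_i\Big)\le e^{C\Gamma_n-J(u)/2}.$$
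With 3), the claim follows.

*5) Conclusion.* Restrict the supremum in (14) to the letters in $I$. The result is self-bounding, has mean at least $\Lambda_n/2$, and is at most $\max_i\sum_Iu_i$. Fact (C), with positions outside $I$ treated as erasures, gives $\Lambda_n\lesssim J(u)$. Combining this with 1)–4),
$$K\lesssim\bar G\lesssim\Gamma_n+\Lambda_n\lesssim K.$$
Next, $f_i\le g_i+2u_i$. The Cauchy–Schwarz inequality and (13) give $J(f)\le2J(u)+C\Gamma_n\lesssim K$. Conversely, $J(f')\le J(f)$ and $n\Delta\lesssim S_n\lesssim J(f)$. Thus $K\asymp J(f)$, and (15) completes the proof. ∎

**Remark 1.** By (12), $n\,\mathbb E_Q\min\{1,u_i\}\lesssim\Gamma_n$, and hence $\Lambda_n\lesssim k\Gamma_n$. For a bounded number of hypotheses, stability therefore costs only a constant factor in $\min\{E_n,n\}$.

## VI. Examples and Limits

**Example 1** *(The delta set must depend on the samples)*. Let $r\ge5$ and $\mathcal X=\{1,\dots,r^2\}$, and let $P_i$ be uniform on $\mathcal X\setminus\{i\}$. Let the maximal clusters be all sets of $r^2-r$ hypotheses. This is an AHT problem in the sense of [1]: give each cluster its own center outside $\mathcal H$, at distance zero from its members, and set all other distances between distinct distributions to one.

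Every delta set has $r^2-r+1$ members and $D_{\rm B}=\ln(r+1)$. At $\delta=r^{-2}$, the bound $\ln(|\mathcal H|/\delta)/\min D_{\rm B}$ stated in [1, (3.b)] is less than four.

However, under a uniform prior, the posterior is uniform on the unseen symbols. With $n\le r-2$ samples, every cluster omits at least two of them, so the error probability is at least $2r^{-2}$. At least $r-1$ samples are needed. The functional in Theorem 1 detects this: $\min_{\mathcal D}G$ counts the samples outside the $r-1$ most frequent symbols.

**Example 2** *(Both terms in Theorem 3 are needed)*. On $\mathcal X=\{1,\dots,k\}$, let
$$P_i^\pm(x)\propto e^{\pm\eta\mathbf 1\{x=i\}},\qquad0<\eta\le1.$$
By symmetry, the minimax and average errors of randomized rules coincide. Both families have $D_{\rm B}\asymp\eta^2/k$, and $\rho_j\asymp\min\{4^j\eta^2,1\}/k$ for distinct hypotheses. The uniform $\mu$ is optimal in (4), which gives
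$$\Gamma_n\asymp\frac{n\eta^2}k+\eta\min\Big\{\frac nk,\sqrt{\frac{n\ln k}k}\Big\}.$$
By Theorem 2, a stable gain of one requires order $k/\eta+k/(\eta^2\ln k)$ samples. This can be far smaller than $1/D_{\rm B}$.

Now take $n=k$ large, and let $N_i$ be the letter counts of a uniform sample. For the two families,
$$E_k^+=-\ln\mathbb Ee^{\eta\min_iN_i}+O(\eta),\qquad E_k^-=-\ln\mathbb Ee^{-\eta\max_iN_i}+O(\eta).$$
Thus $E_k^+\asymp\eta$. The maximal count is self-bounding and has mean of order $\ln k/\ln\ln k$, so $E_k^-\asymp\eta\ln k/\ln\ln k$. The two families have comparable $\Gamma_k$ and are told apart by $\Lambda_k$.

Theorems 1 and 3 allow a constant factor in the exponent and cap it at $n$. These qualifications cannot both be dropped from an efficiently computable formula, unless ${\rm P}={\rm NP}$.

**Proposition 1.** For every fixed $\gamma>0$, it is NP-hard to approximate the minimax RHT sample complexity within a factor $|\mathcal X|^{1-\gamma}$, given rational hypotheses and $\delta$.

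*Proof.* Take a graph with $v\ge3$ vertices, $k$ edges, no isolated vertex, and independence number $\alpha$. Let $\mathcal X$ be its vertex set. To each edge $e$, assign $P_e(x)\propto\beta^{\mathbf 1\{x\in e\}}$, where $\beta=(3v)^{-v}/(2k)$. The common normalizing constant lies in $[v/3,v]$.

A word listing a maximum independent set shows, by (7), that $\delta_\alpha\ge\beta v^{-v}/k>3^v\beta^2$. Every word of length $\alpha+1\le v$ has two letters in a common edge, so $\delta_{\alpha+1}\le e^{-E_{\alpha+1}}\le3^v\beta^2$. At $\delta=3^v\beta^2$, the sample complexity is therefore $\alpha+1$. Approximating the independence number within $v^{1-\gamma}$ is NP-hard for every fixed $\gamma>0$ [15]. ∎

For general cluster families and $\delta$ larger than a negative power of $|\mathcal H|$, Theorem 1 gives only an upper bound. We do not characterize that regime.
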